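\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{mathptmx}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\comp}{\mathrm{CR}}
\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Optimal Sample Complexity of Learning to Rent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learning-to-rent problem of Anand, Ge, and Panigrahi, past data is used to choose a ski rental policy as a function of observed features. When the distribution of the season length is $L$-Lipschitz in a feature $x\in[0,1]^d$, they showed that $(L\sqrt d/\eps)^{O(d)}$ samples suffice to come within a factor $1+\eps$ of the best expected competitive ratio, and that $\eps^{-\Omega(d)}$ are needed. How many samples does the problem really take? We show that for fixed $d$ and $L\ge1$ the answer is $\Theta(L^d\eps^{-3d-2})$, with no logarithmic factors. This follows from a characterization that holds on every connected, totally bounded feature space and is also tight in the failure probability. For linear separators, we reduce their dimension-free bound from $O(L^2/\eps^4)$ to $O(L^2/\eps^2)$ and prove that this is optimal.
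\end{abstract}

\section{Introduction}

An online algorithm that uses predictions is judged by the cost of its decisions, and some prediction errors matter far more to that cost than others. Anand, Ge, and Panigrahi~\cite{AGP} proposed to design the learner with this in mind, and showed for the rent-or-buy problem that doing so saves training data. Their upper and lower bounds are far apart, however. This paper addresses the question they leave: {\em how much data does the best learner for rent-or-buy need?}

\smallskip\noindent{\bf The ski rental problem.}
A skier pays rent at unit rate until the season ends or until she buys skis at unit price. The length $y$ of the season is unknown to her, and in hindsight the best cost is $\min\{y,1\}$. Without further information, the optimal competitive ratio is $2$ for deterministic algorithms~\cite{KMRS} and $e/(e-1)$ for randomized ones~\cite{KMMO}.

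\smallskip\noindent{\bf The learning framework.}
We work in the model of~\cite{AGP}. A feature $x$ and a length $y$ are drawn from an unknown joint distribution. From $n$ independent samples, the learner builds a policy that maps $x$ to the time at which to buy. With probability $1-\delta$, the expected competitive ratio of this policy should be within a factor $1+\eps$ of the best possible for the distribution.

\smallskip\noindent{\bf Our Contributions.}
The general theorem of~\cite{AGP} assumes only that $x\in[0,1]^d$ and that the law of $y$ given $x$ is $L$-Lipschitz in earth mover distance. Its algorithm draws $(1024L\sqrt d/\eps^6)^{2d}$ samples. The accompanying lower bound is $\eps^{-\Omega(d)}$, from a construction with $(9\eps)^{-d}$ cells \cite[Theorems 1 and 8]{AGP}.

Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) closes this gap. On any connected feature space that can be split into $N(r)$ sets of diameter at most $r$, and no fewer, the sample complexity is
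\[
\Theta\left(\frac{N\big(\Theta(\eps^3/L)\big)+\log(1/\eps)\log(1/\delta)}{\eps^2}\right),
\]
where all implied constants are absolute. Table~\ref{tab} lists the consequences. In particular, the factor $\log(1/\eps)$ is necessary when there are no features, but it does not multiply the number of cells.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Setting & Upper bound in~\cite{AGP} & This paper (upper and lower bound)\\\hline
Lipschitz, $x\in[0,1]^d$ & $O(L\sqrt d)^{2d}\,\eps^{-12d}$ & $\Theta(L\sqrt d)^{d}\,\eps^{-3d-2}$\\
A single value of $x$ & $O(\eps^{-6})$ & $\Theta(\eps^{-2}\log(1/\eps))$\\
Linear separators, unrestricted $d$ & $O(L^2\eps^{-4})$ & $\Theta(L^2\eps^{-2})$
\end{tabular}
\caption{Samples for accuracy $1+\eps$, with $L\ge2$ and constant failure probability.}
\label{tab}
\end{table}

Two ideas drive the upper bound. First, buying early is very costly if the season turns out to be short, so the loss can have variance of order $1/\eps$. We show that this never happens for a good buying time: the variance contributed by each dyadic range of lengths is $O(1+\text{regret}/\eps)$. Second, different ranges of lengths need different resolutions in feature space. Seasons of length about $s$ can be pooled over cells of diameter about $\eps^2s/L$. Our learner therefore uses many partitions at once, and their costs add up to a geometric series.

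We then turn to the margin-based setting of~\cite{AGP}, where $y$ is a Lipschitz function of $x$ and a hyperplane separates long seasons from short ones. There, discarding samples with $y$ near $1$ gives a competitive ratio of $1+O(\sqrt L/n^{1/4})$ \cite[Corollary 18]{AGP}. Weighting each sample by its distance from $y=1$ instead, we obtain $1+O(L/\sqrt n)$ (Theorem~\ref{thm:margin}). No dimension-free bound can be better (Theorem~\ref{thm:margin-lower}). Finally, both of our algorithms remain $O(1/\eps)$-competitive on adversarial inputs (Theorem~\ref{thm:robust}).

\smallskip\noindent{\bf Related Work.}
The closest work is~\cite{AGP}; we know of no later improvement of the bounds in Table~\ref{tab}. Ski rental with a given prediction is studied in~\cite{PSK,WZ}, and the learning of predictions for it in~\cite{KBTV}. Anand, Ge, Kumar, and Panigrahi~\cite{AGKP} bound the sample complexity of a more general online problem by the pseudo-dimension of a class of regressors. That quantity is infinite for the Lipschitz classes considered here.

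Several papers treat ski rental without features, with expected cost in place of the expected ratio. Diakonikolas et al.~\cite{DKTVZ} show that under their multiplicative criterion no finite sample suffices in general, and give polynomial bounds for log-concave lengths. Besbes, Ma, and Mouchtaki~\cite{BMM} show that an earth mover error of $\xi$ leads to additive regret $\Theta(\sqrt\xi)$, and Cui and Dinitz~\cite{CD} handle unknown $\xi$. Like~\cite{AGP}, both absorb the error by delaying the purchase, and so do we. Our restriction to logarithmic buying times uses a tail-halving argument that also appears in~\cite{CD}.

We also borrow several statistical tools. Smoothing a discontinuous loss over nearby actions is used in~\cite{KLSZ}. Bounding variance by regret is the familiar Bernstein condition~\cite{BM}, and Lemma~\ref{lem:conc} uses the offset symmetrization of Liang, Rakhlin, and Sridharan~\cite{LRS}. Section~\ref{sec:margin} adapts Novikoff's perceptron analysis~\cite{Nov} and the standard conversion of an online learner by voting~\cite{Lit,FS}. The lower bounds use the usual hypercube and two-point methods~\cite{Tsy}.

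\section{Preliminaries}

Throughout, $0<\delta\le1/8$, we write $\ell=\ln(1/\delta)$, and $\eps>0$ is below a sufficiently small absolute constant. All implied constants are absolute.

A distribution $\K$ consists of a law $\mu$ for the feature $x$ and conditional laws $P_x$ for $y\in(0,\infty)$. Let $w(y)=1/\min\{y,1\}$. The {\em wait time} $\theta\in[0,\infty]$ has competitive ratio
\begin{equation}\label{eq:g}
g(\theta,y)=w(y)\big(\min\{y,\theta\}+\ind\{y\ge\theta\}\big).
\end{equation}
Two bounds follow by inspection; the first is from \cite[Lemma 3]{AGP}. For $u\ge0$,
\begin{align}
g(\theta+u,y)&\le(1+u)\,g(\theta,y),\label{eq:delay}\\
1\le g(\theta,y)&\le1+\max\{\theta,1/\theta\}.\label{eq:range}
\end{align}
Let $R_x(\theta)=\ex_{y\sim P_x}[g(\theta,y)]$ and $R_x^*=\inf_\theta R_x(\theta)\in[1,2]$. The {\em regret} of $\theta$ at $x$ is $R_x(\theta)-R_x^*$. For a policy $\theta(\cdot)$, put
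\[
\comp(\theta,\K)=\ex_{x\sim\mu}[R_x(\theta(x))],\qquad \comp^*(\K)=\ex_{x\sim\mu}[R^*_x]\in[1,2].
\]

\begin{definition}
An algorithm is $(\eps,\delta)$-accurate with $n$ samples on a class of distributions if, for every $\K$ in the class, the policy it computes from $n$ independent samples has $\comp(\theta,\K)\le(1+\eps)\comp^*(\K)$ with probability at least $1-\delta$.
\end{definition}

Our algorithms are deterministic. Our lower bounds allow randomized training and also randomized wait times, in which case $\comp$ averages over the wait time.

\section{An Optimal General Learning-to-Rent Algorithm}

Let the features lie in a totally bounded metric space $(\X,\rho)$. Let $N(r)$ be the least size of a partition of $\X$ into Borel sets, called {\em cells}, of diameter at most $r$.

\begin{definition}
For $L>0$, the distribution $\K$ is $L$-Lipschitz if $\emd(P_x,P_{x'})\le L\rho(x,x')$ for all $x,x'\in\X$. Here $\emd(P,P')$ is the infimum of $\ex|y-y'|$ over couplings of $P$ and $P'$.
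\end{definition}

Thus the means of a bounded $\Lambda$-Lipschitz function under $P_x$ and $P_{x'}$ differ by at most $\Lambda L\rho(x,x')$.

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that, if $\X$ is connected, Algorithm~\ref{alg:general} is $(\eps,\delta)$-accurate on $L$-Lipschitz distributions whenever
\[
n\ge\frac{C}{\eps^2}\left(N\!\left(\frac{c\eps^3}{L}\right)+\ln\frac1\eps\,\ln\frac1\delta\right).
\]
\end{theorem}

We first describe the ingredients of the algorithm. Choose the integer $J$ so that $\eta=2^{-J}$ lies in $(\eps/1400,\eps/700]$. Let $T=2J+2$, and let $\Gamma$ be the set of multiples of $\eta$ in $[2\eta,T]$. We replace the step $\ind\{y\ge t\}$ by the ramp
\[
\psi_t(y)=\frac1\eta\int_{t-\eta}^t\ind\{y\ge u\}\,du.
\]
It rises linearly from $0$ at $y=t-\eta$ to $1$ at $y=t$, and is nonincreasing in $t$.

\smallskip\noindent{\bf Scales.}
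For $0\le j\le J$, let $\phi_j$ equal $1$ at $2^{-j}$ and $0$ at $2^{-i}$ for all other integers $i\ge0$. Extend it linearly between these points and as a constant on $[1,\infty)$. Put $w_j=w\phi_j$. At each $y$ at most two of the $w_j$ are nonzero, and $\sum_jw_j=w$ on $[\eta,\infty)$. Explicitly, with $s=2^{-j}$ and $j\ge1$, the function $w_j$ equals $2/s-1/y$ on $[s/2,s]$, equals $2/y-1/s$ on $[s,2s]$, and vanishes elsewhere. For $j=0$ the same formula holds on $(0,1]$, and $w_0=1$ on $[1,\infty)$. Hence
\begin{equation}\label{eq:wj}
0\le w_j\le2^j,\qquad w_j\text{ is }4^{j+1}\text{-Lipschitz}.
\end{equation}

\smallskip\noindent{\bf Partitions.}
Let $\Pi_j$ be a partition of $\X$ into $N_j=N(\eta^22^{-j}/L)$ cells of diameter at most $\eta^22^{-j}/L$. The partitions need not be nested. We divide the scales into {\em groups} of three kinds:
\begin{itemize}
\item the group $G_0=\{0\}$;
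\item the group $G_*=\{1\le j\le J:N_j\le\ell\}$, if it is nonempty;
\item a {\em fine} group $\{j\}$ for each remaining $j$.
\end{itemize}
A group $G$ uses the weight $h_G=\sum_{j\in G}w_j$ and the partition $\Pi_G=\Pi_{\max G}$. Its cells have diameter at most $\eta^22^{-j}/L$ for every $j\in G$.

\begin{algorithm}[ht]
\caption{Multiscale learning-to-rent algorithm}
\label{alg:general}
{\bf Learning:} Store the samples $(x_1,y_1),\dots,(x_n,y_n)$.

\smallskip
{\bf For test input $x$:}\\
For each group $G$, let $Q_G$ be the cell of $\Pi_G$ containing $x$, and let $k_G$ be the number of samples in it.\\
{\bf if} some $k_G=0$ {\bf then return} $\theta(x)=1$.\\
Let $\widehat F(t)=\sum_G\frac1{k_G}\sum_{i:\,x_i\in Q_G}h_G(y_i)\psi_t(y_i)$.\\
{\bf return} the smallest $\theta\in\Gamma$ that minimizes $\widehat\Phi(\theta)=\widehat F(\theta)+\int_2^\theta\widehat F(t)\,dt$ (a signed integral).
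\end{algorithm}

We begin the analysis with a single feature $x$, which we drop from the notation. Let $S(t)=\ex_{P_x}[w(y)\ind\{y\ge t\}]$. This function is nonincreasing, and \eqref{eq:g} gives
\begin{equation}\label{eq:R}
R(\theta)=S(\theta)+\int_0^\theta S(t)\,dt.
\end{equation}
For $t,\theta\ge2\eta$, define the smoothed quantities
\[
F(t)=\ex_{P_x}[w\psi_t],\qquad \Phi(\theta)=F(\theta)+\int_2^\theta F(t)\,dt,\qquad \overline R(\theta)=\frac1\eta\int_0^\eta R(\theta-u)\,du,
\]
and the smoothed regret $\Delta(\theta)=\overline R(\theta)-R^*\ge0$. Averaging \eqref{eq:R} shows that $F\le\overline R$ and that
$\overline R(\theta)-\Phi(\theta)=\frac1\eta\int_0^\eta\int_0^{2-u}S(t)\,dt\,du$, a nonnegative constant. Therefore
\begin{equation}\label{eq:Phi}
\Phi(\theta)-\Phi(\theta')=\Delta(\theta)-\Delta(\theta'),\qquad \max\{F(\theta),\Phi(\theta)\}\le2+\Delta(\theta).
\end{equation}

The first lemma shows that little is lost by smoothing and by restricting to $\Gamma$.

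\begin{lemma}\label{lem:grid}
Every $\theta\in\Gamma$ has $R(\theta)-R^*\le2\eta+2\Delta(\theta)$. Some $\theta^\circ\in\Gamma$ has $\Delta(\theta^\circ)\le8\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:delay}, $R(\theta)\le(1+\eta)\overline R(\theta)$. This gives the first claim, as $R^*\le2$.

Let $t_i=2i+1$. We show that for every $\theta$ there is $\theta'\le t_J$ with $R(\theta')\le R(\theta)+\eta$. We may assume $\theta>t_J$, so that $R(\theta)\ge\int_0^{t_J}S$. If $S(t_{i+1})\ge S(t_i)/2$ for some $0\le i<J$, then $S(t_i)\le\int_{t_i}^{t_{i+1}}S$, and $R(t_i)\le R(\theta)$ by \eqref{eq:R}. Otherwise $S(t_J)\le2^{-J}S(1)\le\eta$, and $R(t_J)\le R(\theta)+\eta$.

The interval $[\theta'+2\eta,\theta'+3\eta)$ contains a point of $\Gamma$, at which $\overline R\le(1+3\eta)R(\theta')$ by \eqref{eq:delay}. Taking the infimum over $\theta$ gives $\min_\Gamma\overline R\le(1+3\eta)(R^*+\eta)\le R^*+8\eta$.
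\end{proof}

Let $F_j(t)=\ex_{P_x}[w_j\psi_t]$, so that $F(t)=\sum_jF_j(t)$ for $t\ge2\eta$. The next lemma is the key to controlling variance. If many seasons ended at scale $2^{-j}$ after the purchase, it would be better to wait until that scale had passed.

\begin{lemma}\label{lem:mass}
For $\theta\ge2\eta$ and $0\le j\le J$, we have $F_j(\theta)\le4\cdot2^{-j}+2\Delta(\theta)$.
\end{lemma}

\begin{proof}
Since $F_0\le1$, assume $j\ge1$. Let $b=2^{1-j}+\eta$, so that $w_j\psi_b\equiv0$. If $\theta\ge b$, then $F_j(\theta)=0$. Otherwise $w_j\psi_\theta\le w(\psi_\theta-\psi_b)$. Using \eqref{eq:Phi} and the monotonicity of $F$,
\[
F_j(\theta)\le F(\theta)-F(b)=\Delta(\theta)-\Delta(b)+\int_\theta^bF(t)\,dt\le\Delta(\theta)+2^{1-j}\big(2+\Delta(\theta)\big).\qedhere
\]
\end{proof}

The samples in a cell are not identically distributed once their features are fixed. The following deviation bound allows for this, and is uniform in $t$ without a union bound.

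\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_k$ be independent positive random variables. Write $\widehat\ex[f]=\frac1k\sum_if(Y_i)$ and $\widetilde\ex[f]=\frac1k\sum_i\ex f(Y_i)$. Let $\lambda>0$, and let $h$ be measurable with $0\le h\le1/\lambda$. There is a function $Z\ge0$ of $Y_1,\dots,Y_k$ with $\ex\, e^{Z/10}\le4$ such that, for all $t$,
\[
\big|\widehat\ex[h\psi_t]-\widetilde\ex[h\psi_t]\big|\le\lambda\,\widetilde\ex[h^2\psi_t]+\frac Z{\lambda k}.
\]
\end{lemma}

\begin{proof}
Let $f_u(y)=\lambda h(y)\ind\{y\ge u\}\in[0,1]$, and let $Z=\max\{Z_+,Z_-\}$, where
\[
Z_\pm=\sup_u\sum_i\Big(\pm\big(f_u(Y_i)-\ex f_u(Y_i)\big)-\ex f_u(Y_i)^2\Big).
\]
By left continuity, the supremum can be taken over rational $u$. Letting $u\to\infty$ shows $Z_\pm\ge0$. Dividing by $\lambda k$ and averaging over $u\in[t-\eta,t]$ gives the stated inequality. It remains to prove $\ex\, e^{Z_\pm/10}\le2$.

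Fix the sign and put $q_u=\pm f_u+f_u^2/2$, so $|q_u|\le3f_u/2$. Let $Y'$ be an independent copy of $Y$. The $i$-th summand above is the expectation over $Y'$ of
\[
q_u(Y_i)-q_u(Y_i')-\tfrac12f_u(Y_i)^2-\tfrac12f_u(Y_i')^2.
\]
Apply Jensen's inequality to this expectation. Then exchange $Y_i$ and $Y_i'$ according to independent uniform signs $\sigma_i$, and separate the two copies by Cauchy--Schwarz. The result is
\[
\ex\, e^{Z_\pm/10}\le\ex\, e^{M/5},\qquad\text{where } M=\sup_u\sum_i\Big(\sigma_iq_u(Y_i)-\tfrac12f_u(Y_i)^2\Big).
\]
Condition on $Y$ and sort it in decreasing order. Each sum in $M$ is then a partial sum of one fixed sequence of independent terms $\sigma q-f^2/2$ with $|q|\le3f/2$. For such a term,
\[
\ex\exp\!\big(\tfrac25(\sigma q-f^2/2)\big)\le\exp\!\big(\tfrac2{25}q^2-\tfrac15f^2\big)\le1.
\]
The maximal inequality for nonnegative supermartingales gives $\pr[M>z]\le e^{-2z/5}$ for $z\ge0$. Hence $\ex\, e^{M/5}\le2$.
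\end{proof}

We apply this lemma with the parameters
\[
\lambda_{G_0}=\frac\eta{100},\qquad\lambda_{G_*}=\frac\eta{100J},\qquad\lambda_{\{j\}}=\frac\eta{100m_j^2}\ \text{ for a fine group, where } m_j=J-j+1.
\]
They satisfy $h_G\le2/\eta\le1/\lambda_G$ and
\begin{equation}\label{eq:lambda}
\sum_G|G|\lambda_G\le\eta/25.
\end{equation}
Condition on $x_1,\dots,x_n$. For each group $G$ and each cell $Q\in\Pi_G$ containing a sample, let $Z_{G,Q}$ be the variable given by Lemma~\ref{lem:conc} for $h_G$, $\lambda_G$, and the lengths observed in $Q$. For fixed $G$, these variables are conditionally independent. They bound the regret at all test points simultaneously.

\begin{lemma}\label{lem:point}
Let $x$ be a test input with $k_G\ge1$ for all $G$. Put $D_G=Z_{G,Q_G}/(\lambda_Gk_G)$ and $D=\sum_Ga_GD_G$, where $a_{G_0}=T$ and $a_G=3$ otherwise. The output $\hat\theta$ of Algorithm~\ref{alg:general} satisfies
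\[
R_x(\hat\theta)-R_x^*\le338\eta+8D.
\]
\end{lemma}

\begin{proof}
Write $\widehat\ex_G$ and $\widetilde\ex_G$ for the averages of Lemma~\ref{lem:conc} in the cell $Q_G$. We claim that
\begin{equation}\label{eq:claim}
|\widehat\Phi(\theta)-\Phi(\theta)|\le36\eta+\tfrac12\Delta(\theta)+D\qquad\text{for all }\theta\in\Gamma.
\end{equation}

\smallskip\noindent{\bf Case I: $\theta\le2$.}
Let $t\ge\theta$, and put $\widetilde F_j(t)=\widetilde\ex_G[w_j\psi_t]$ for $j\in G$. Call $j$ {\em active} if $w_j$ is not identically zero on $(t-\eta,t)$. This interval lies in $(t/2,t)$, so it contains at most one power of two, and at most three scales are active. By \eqref{eq:wj}, the function $w_j\psi_t$ has Lipschitz constant at most $4^{j+1}+(2^j/\eta)\ind\{j\text{ active}\}$. Each sample in $Q_G$ has $\emd(P_{x_i},P_x)\le\eta^22^{-j}$. Therefore
\[
|\widetilde F_j(t)-F_j(t)|\le4\eta^22^j+\eta\ind\{j\text{ active}\}.
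\]
Each of these biases is at most $5\eta$, and their sum is at most $11\eta$.

Next, $h_G^2\le2\sum_{j\in G}w_j^2\le2\sum_{j\in G}2^jw_j$ and $\psi_t\le\psi_\theta$. By Lemma~\ref{lem:mass} and $2^j\le1/\eta$,
\[
\widetilde\ex_G[h_G^2\psi_t]\le2\sum_{j\in G}2^j\big(F_j(\theta)+5\eta\big)\le2|G|\left(9+\frac{2\Delta(\theta)}\eta\right).
\]
So \eqref{eq:lambda} gives $\sum_G\lambda_G\widetilde\ex_G[h_G^2\psi_t]\le\eta+\Delta(\theta)/6$. Adding the bias to the deviation from Lemma~\ref{lem:conc},
\[
|\widehat F(t)-F(t)|\le12\eta+\Delta(\theta)/6+\sum_GD_G\qquad\text{for all }t\ge\theta.
\]
The integral in $\Phi(\theta)$ runs over $[\theta,2]$, so $|\widehat\Phi(\theta)-\Phi(\theta)|$ is at most three times this bound. This proves \eqref{eq:claim}.

\smallskip\noindent{\bf Case II: $\theta>2$.}
For $t\ge2$, we have $w=w_0=1$ on the support of $\psi_t$, and all other $w_j$ vanish there. Hence $\Phi(\theta)=\ex_{P_x}[H]$ and $\widehat\Phi(\theta)=\widehat\ex_{G_0}[H]$, where $H=\psi_\theta+\int_2^\theta\psi_t\,dt$. The function $H$ is $(1/\eta+1)$-Lipschitz, so $|\widetilde\ex_{G_0}[H]-\Phi(\theta)|\le2\eta$. By Lemma~\ref{lem:conc} and \eqref{eq:Phi},
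\[
\big|\widehat\ex_{G_0}[H]-\widetilde\ex_{G_0}[H]\big|\le\lambda_{G_0}\widetilde\ex_{G_0}[H]+(\theta-1)D_{G_0}\le\frac\eta{100}\big(3+\Delta(\theta)\big)+TD_{G_0}.
\]
Again \eqref{eq:claim} follows.

\smallskip
Now take $\theta^\circ$ from Lemma~\ref{lem:grid}. Since $\widehat\Phi(\hat\theta)\le\widehat\Phi(\theta^\circ)$, equations \eqref{eq:Phi} and \eqref{eq:claim} give
\[
\Delta(\hat\theta)-\Delta(\theta^\circ)\le72\eta+\tfrac12\Delta(\hat\theta)+\tfrac12\Delta(\theta^\circ)+2D.
\]
Thus $\Delta(\hat\theta)\le168\eta+4D$, and the first part of Lemma~\ref{lem:grid} completes the proof.
\end{proof}

To add up the scales, we need the numbers $N_j$ to grow geometrically. This is the only use of connectedness.

\begin{lemma}\label{lem:growth}
The space $\X$ contains a finite set of at least $N(r)$ points with pairwise distances greater than $r/2$. If $\X$ is connected and $N(r)\ge2$, then $N(2^{-i}r)\ge2^{i-3}N(r)$ for every integer $i\ge0$.
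\end{lemma}

\begin{proof}
Let $A$ be a maximal set with pairwise distances greater than $r/2$. It is finite by total boundedness. The closed balls of radius $r/2$ around $A$ cover $\X$, so $|A|\ge N(r)$.

For the second claim, assume $i\ge3$, since otherwise it follows from monotonicity. Put $m=2^{i-3}$ and $s=r/(4m)$. As $N(r)\ge2$, the diameter of $\X$ exceeds $r$, so each $a\in A$ has a point at distance more than $r/2$. By connectedness, there are points at distances exactly $0,s,\dots,(m-1)s$ from $a$. Two such points for the same $a$ are at least $s$ apart. Two for different elements of $A$ are more than $r/2-2(m-1)s=2s$ apart. Since $s>2^{-i}r$, we get $N(2^{-i}r)\ge m|A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta_{G_0}=\delta_{G_*}=\delta/8$, and let $\delta_{\{j\}}=\delta/(8m_j^2)$ for fine groups. Then $\sum_G\delta_G\le\delta/2$. Put $B_G=|\Pi_G|+\ln(1/\delta_G)$.

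Call a set $U\subseteq\X$ {\em sparse} if it contains at most $n\mu(U)/2$ samples. By the Chernoff bound, a fixed $U$ is sparse with probability at most $e^{-n\mu(U)/8}$. The union $U_G$ of the sparse cells of $\Pi_G$ is itself sparse. A union bound over the $2^{|\Pi_G|}$ unions of cells gives
\[
\pr[\mu(U_G)>8B_G/n]\le2^{|\Pi_G|}e^{-B_G}\le\delta_G.
\]
By conditional independence and Markov's inequality,
\[
\pr\Big[\sum_QZ_{G,Q}>14B_G\Big]\le4^{|\Pi_G|}e^{-1.4B_G}\le\delta_G.
\]
With probability at least $1-\delta$, none of these events occurs. Assume this from now on.

Let $U=\bigcup_GU_G$. On $U$ the regret is at most $1/\eta$, by \eqref{eq:range} and because the output always lies in $\Gamma$. Off $U$, Lemma~\ref{lem:point} applies and $\mu(Q_G)/k_G\le2/n$, so
\[
\int_{\X\setminus U}D_G\,d\mu\le\frac2{\lambda_Gn}\sum_QZ_{G,Q}\le\frac{28B_G}{\lambda_Gn}.
\]
Combining the two regions,
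\begin{equation}\label{eq:total}
\comp(\theta,\K)-\comp^*(\K)\le338\eta+\sum_G\left(\frac{224a_G}{\lambda_G}+\frac8\eta\right)\frac{B_G}n\le338\eta+\frac{225}n\sum_G\frac{a_GB_G}{\lambda_G}.
\end{equation}

By Lemma~\ref{lem:growth}, either $N_j=1$ or $N_j\le8\cdot2^{j-J}N_J$. We bound $\eta a_GB_G/\lambda_G$ for each kind of group.
\begin{itemize}
\item For $G_0$ it is $O(J(N_0+\ell))=O(N_J+J\ell)$.
\item For $G_*$ it is $O(J\ell)$, since $|\Pi_{G_*}|\le\ell$.
\item A fine group has $N_j>\ell>2$, so $B_{\{j\}}=O(m_jN_j)$ and the term is $O(m_j^32^{-m_j}N_J)$. These terms sum to $O(N_J)$.
\end{itemize}
The right side of \eqref{eq:total} is therefore at most $\eps/2+O\big((N_J+J\ell)/(\eta n)\big)$. We have $N_J=N(\eta^3/L)$ and $J=O(\ln(1/\eps))$. For $c=1400^{-3}$ and large enough $C$, the bound is at most $\eps\le\eps\,\comp^*(\K)$.
\end{proof}

Both terms in Theorem~\ref{thm:upper} are necessary, on every feature space.

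\begin{theorem}\label{thm:lower}
There are absolute constants $c',C'>0$ such that any algorithm that is $(\eps,\delta)$-accurate with $n$ samples on $L$-Lipschitz distributions over $\X$ has
\[
n\ge\frac{c'}{\eps^2}\left(N\!\left(\frac{C'\eps^3}L\right)+\ln\frac1\eps\,\ln\frac1\delta\right).
\]
\end{theorem}

The theorem is the average of the next two lemmas. In the first, we hide a bit in a season that is both very short and very rare. Changing the bit moves mass of order $\eps^2$ over a distance of order $\eps$, yet ignorance of it causes regret of order $\eps$.

\begin{lemma}\label{lem:lb1}
Let $s=40\eps$. The algorithm must have $n>N(16s^3/L)/(64s^2)$.
\end{lemma}

\begin{proof}
We may assume $s\le1/8$. Let $p=8s^2$. By Lemma~\ref{lem:growth}, there is a set $A$ of $M\ge N(16s^3/L)$ points with pairwise distances greater than $ps/L$. Let $\mu$ be uniform on $A$. Choose a uniformly random subset $A_0\subseteq A$, and set
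\[
f(x)=\min\{2s,\ s+(L/p)\,\rho(x,A_0)\},
\]
with $f\equiv2s$ if $A_0$ is empty. Under $P_x$, let $y=f(x)$ with probability $p$ and $y=2$ otherwise. This distribution is $L$-Lipschitz on all of $\X$, because $\emd(P_x,P_{x'})\le p|f(x)-f(x')|$. The values $f(a)$ for $a\in A$ are independent and uniform in $\{s,2s\}$.

At $a\in A$ with $f(a)=v$, we have
\[
R_a(\theta)=\begin{cases}(1+\theta)(1-p+p/v)&\text{if }\theta\le v,\\ 1+(1-p)\theta&\text{if }v<\theta\le2,\\ 2-p&\text{if }\theta>2.\end{cases}
\]
So $R_a^*\le1+(1-p)v$. If $v=s$, every $\theta>2s$ has regret at least $(1-p)s\ge s/2$. If $v=2s$, every $\theta\le2s$ has regret at least $4s-p-2s\ge s$. Say that the policy {\em guesses} $2s$ at $a$ if it waits longer than $2s$ with probability at least $1/2$, and that it guesses $s$ otherwise. A wrong guess has expected regret at least $s/4$.

Suppose $n\le M/(8p)$. By Markov's inequality, with probability at least $3/4$ at most $M/2$ samples have $y\ne2$. Then at least $M/2$ points of $A$ have no such sample. Given the training data, their values remain independent and uniform, so with probability at least $1/2$ at least half of them are guessed wrongly. Hence, with probability at least $3/8$,
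\[
\comp(\theta,\K)-\comp^*(\K)\ge s/16>2\eps\ge\eps\,\comp^*(\K).
\]
The same probability bound holds for some fixed $A_0$, contradicting $\delta\le1/8$.
\end{proof}

The second lemma uses no features. It spreads a small perturbation over logarithmically many scales, which makes the perturbation harder to detect. As in the hard distributions of~\cite{KMMO,AGP}, the density near zero is proportional to $y$.

\begin{lemma}\label{lem:lb2}
The algorithm must have $n=\Omega(\eps^{-2}\ln(1/\eps)\ln(1/\delta))$.
\end{lemma}

\begin{proof}
Let $a=\sqrt\eps$, let $I=\int_a^{1/2}(1/y-2)\,dy=\Theta(\ln(1/\eps))$, and let $\beta=3\eps/I$. For small $\eps$ we have $\beta\le a/4$. Define $P_\pm$ to have density
\[
p_\pm(y)=y/2\pm\beta\ind\{y\ge a\}\ \in\ [y/4,\,3y/4]\qquad\text{on }(0,1/2),
\]
an atom of mass $3/16\mp\beta(1/2-a)$ at $1/2$, and an atom of mass $3/4$ at $2$. Let $\mu$ be a point mass, and let $P_x=P_+$ for all $x$ or $P_x=P_-$ for all $x$.

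Under $P_\pm$ we have $R(0)=\ex[w]=11/8\pm\beta I=11/8\pm3\eps$. For $\theta\le1/2$, equation \eqref{eq:R} gives
\[
R(\theta)-R(0)=\int_0^\theta\big(S(y)-p_\pm(y)/y\big)\,dy\ge0,
\]
since $S\ge3/4$ on this range. For $1/2<\theta\le2$ we have $R(\theta)=1+3\theta/4$, and beyond that $R(\theta)=7/4$. So $\inf_{\theta>1/2}R(\theta)=11/8$.

Thus every $\theta\le1/2$ has regret at least $3\eps$ under $P_+$, and every $\theta>1/2$ has regret at least $3\eps$ under $P_-$. In both cases $\eps R^*<3\eps/2$. Checking whether the policy waits longer than $1/2$ with probability at least $1/2$ therefore distinguishes $P_+$ from $P_-$, with error at most $\delta$ under each.

The Bretagnolle--Huber inequality (see \cite[Chapter 2]{Tsy}) states that $P(E)+P'(E^c)\ge\frac12e^{-\KL(P\|P')}$ for every event $E$. It gives $n\,\KL(P_+\|P_-)\ge\ln(1/(4\delta))\ge\ell/3$. On the other hand,
\[
\KL(P_+\|P_-)\le\chi^2(P_+\|P_-)\le\int_a^{1/2}\frac{4\beta^2}{y/4}\,dy+\frac{\beta^2}{3/16}=O\!\left(\frac{\eps^2}{\ln(1/\eps)}\right).\qedhere
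\]
\end{proof}

We now specialize to the feature space of~\cite{AGP}.

\begin{corollary}
For $\X=[0,1]^d$ with the Euclidean metric, the least number of samples for $(\eps,\delta)$-accuracy on $L$-Lipschitz distributions is
\[
\Theta\left(\frac1{\eps^2}\left[\left(\frac{\Theta(L\sqrt d)}{\eps^3}\right)^{d}+\ln\frac1\eps\,\ln\frac1\delta\right]\right).
\]
If $\X$ is a single point, it is $\Theta(\eps^{-2}\ln(1/\eps)\ln(1/\delta))$.
\end{corollary}

\begin{proof}
A grid gives $N(r)\le\lceil\sqrt d/r\rceil^d\le\max\{1,(2\sqrt d/r)^d\}$. Each cell lies in a ball of radius $r$, whose volume is at most $(2\pi e/d)^{d/2}r^d$, so $N(r)\ge(\sqrt d/(5r))^d$. For a single point, $N\equiv1$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For $L\ge1$, the failure probability $\delta=\eps^d$, of the form obtained in \cite[Theorem 1]{AGP}, comes at no extra cost in the upper bound.

\section{An Optimal Margin-based Approach to the Learning-to-Rent Problem}
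\label{sec:margin}

Theorem~\ref{thm:lower} shows that more structure is needed in high dimensions. We adopt Assumptions 1--3 of~\cite{AGP} for linear separators, in the following form. We take $L\ge2$ throughout this section.

\begin{assumption}\label{ass}
We have $\norm x\le1$ almost surely, and $y=f(x)$ for an $L$-Lipschitz function $f:\mathbb R^d\to(0,\infty)$. The set $\{f\ge1\}$ is a halfspace $\{x:\langle u,x\rangle\ge b\}$ with $\norm u=1$.
\end{assumption}

Here $\comp^*(\K)=1$. Give a sample the label $z=+1$ if $y\ge1$ and $z=-1$ otherwise, and the weight $\omega=\min\{|y-1|,1\}$. Write $\bar x=(x,1)$, and let $\operatorname{sign}(0)=+1$.

\begin{algorithm}[ht]
\caption{Weighted perceptron learning-to-rent algorithm}
\label{alg:margin}
Set $\tau=\eps/5$ and $v_1=0$.

\smallskip
{\bf Learning: for} $i=1,\dots,n$:\\
\hspace*{10pt}Let $\hat z_i(x)=\operatorname{sign}\langle v_i,\bar x\rangle$.\\
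\hspace*{10pt}{\bf if} $\hat z_i(x_i)\ne z_i$ {\bf then} $v_{i+1}=v_i+\omega_iz_i\bar x_i$ {\bf else} $v_{i+1}=v_i$.

\smallskip
{\bf For test input $x$:} Let $\hat z(x)=\operatorname{sign}\sum_{i=1}^n\hat z_i(x)$.\\
{\bf if} $\hat z(x)=+1$ {\bf then} $\theta(x)=\tau$ {\bf else} $\theta(x)=2$.
\end{algorithm}

When a short season is predicted, the algorithm waits until time $2$, well past the break-even point. As a result, the cost of a wrong prediction in either direction is governed by $\omega^2$.

\begin{lemma}\label{lem:loss}
For all $x$ and $y$, Algorithm~\ref{alg:margin} has $g(\theta(x),y)\le1+2\tau+(3\omega^2/\tau)\ind\{\hat z(x)\ne z\}$.
\end{lemma}

\begin{proof}
A correct prediction has ratio at most $1+\tau$. For wrong predictions we use $2\omega\le\tau+\omega^2/\tau$. If $\theta(x)=2$ and $y\ge1$, the ratio is $y$ for $y<2$ and $3$ otherwise, so it is at most $1+2\omega$. If $\theta(x)=\tau$ and $y<\tau$, the ratio is $1$. If $\theta(x)=\tau\le y<1$, then $\omega=1-y$, and the ratio is
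\[
\frac{1+\tau}y=(1+\tau)\left(1+\omega+\frac{\omega^2}y\right)\le1+\tau+2\omega+\frac{2\omega^2}\tau.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:margin}
Under Assumption~\ref{ass}, in every dimension, Algorithm~\ref{alg:margin} is $(\eps,\delta)$-accurate whenever $n\ge400\,(L^2+\ln(1/\delta))/\eps^2$.
\end{theorem}

\begin{proof}
We first find $v^*$ with $\norm{v^*}^2\le2L^2$ and $z\langle v^*,\bar x\rangle\ge\omega$ almost surely. By continuity, $f=1$ on the separating hyperplane, so $|y-1|\le L|\langle u,x\rangle-b|$. If $|b|\le1$, take $v^*=L(u,-b)$. If $|b|>1$, the label $z$ is constant on the unit ball, and we take $v^*=(0,z)$.

Let $X_i=\omega_i^2\ind\{\hat z_i(x_i)\ne z_i\}$ and $W=\sum_iX_i$. An update increases $\langle v_i,v^*\rangle$ by at least $\omega_i^2$. It increases $\norm{v_i}^2$ by at most $2\omega_i^2$, because $z_i\langle v_i,\bar x_i\rangle\le0$ on a mistake. Hence $W\le\langle v_{n+1},v^*\rangle\le\sqrt{2W}\cdot\sqrt2L$, and $W\le4L^2$.

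For a classifier $h$, let $\err(h)=\ex[\omega^2\ind\{h(x)\ne z\}]$. Given the first $i-1$ samples, $X_i\in[0,1]$ has mean $\err(\hat z_i)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $\exp(\err(\hat z_i)/2-X_i)$ is at most $1$. Markov's inequality, applied to the product of these variables, shows that with probability at least $1-\delta$,
\[
\sum_i\err(\hat z_i)\le2W+2\ell\le8L^2+2\ell.
\]
Whenever the vote $\hat z$ is wrong, at least half of the $\hat z_i$ are wrong. So $\err(\hat z)\le(16L^2+4\ell)/n\le\tau^2$. Lemma~\ref{lem:loss} now gives $\comp(\theta,\K)\le1+5\tau=1+\eps$.
\end{proof}

In high dimensions this is optimal in all three parameters.

\begin{theorem}\label{thm:margin-lower}
Let $d\ge(L^2+\ln(1/\delta))/\eps^2$. Any algorithm that is $(\eps,\delta)$-accurate under Assumption~\ref{ass} needs $n=\Omega\big((L^2+\ln(1/\delta))/\eps^2\big)$ samples.
\end{theorem}

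\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. We treat the two terms separately.

\smallskip\noindent{\bf The term $L^2/\eps^2$.}
We use two lengths on either side of $1$, as in \cite[Lemma 10]{AGP}. Let $\gamma=10\eps\le1/2$ and $M=\lfloor L^2/\gamma^2\rfloor\le d$. Let $x$ be uniform on $\mathbf e_1,\dots,\mathbf e_M$. For independent uniform signs $\sigma_i$, let
\[
f(x)=\max\Big\{\tfrac12,\ 1+\gamma\sum_{i\le M}\sigma_i\langle\mathbf e_i,x\rangle\Big\}.
\]
Assumption~\ref{ass} holds since $\gamma\sqrt M\le L$. Every $\theta\le1-\gamma$ has ratio at least $1+\gamma$ on $y=1-\gamma$, and every $\theta>1-\gamma$ has ratio at least $1+\gamma$ on $y=1+\gamma$. So a random wait time at $\mathbf e_i$ has expected ratio at least $1+\gamma/2$ for at least one value of $\sigma_i$.

If $n\le M/2$, at least $M/2$ of the points are unsampled, and given the data their signs are independent and uniform. With probability at least $1/2$, at least $M/4$ of them have an unfavorable sign. Then $\comp\ge1+\gamma/8>1+\eps$. Hence $n>M/2$.

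\smallskip\noindent{\bf The term $\ln(1/\delta)/\eps^2$.}
Let $m=d-1$. We may assume $n\le m/16$, since otherwise the theorem holds. Let $s=4\eps<1/2$ and $f_i(x)=\max\{s,\,2-2\langle\mathbf e_i,x\rangle\}$. Under $\K_0$, the feature is uniform on $\mathbf e_1,\dots,\mathbf e_m$ and $y=f_d(x)=2$. Under $\K_i$, for $1\le i\le m$, the feature is $\mathbf e_i$ with probability $s^2$ and otherwise uniform on the other $m-1$ points, and $y=f_i(x)$. All of these distributions satisfy Assumption~\ref{ass}.

Let $E_i$ be the event that the learned policy has $\theta(\mathbf e_i)\le s$ with probability at least $1/2$. Under $\K_0$, each index for which $E_i$ fails adds at least $s/(2m)=2\eps/m$ to $\comp-1$. So an accurate policy satisfies at least half of the $E_i$, and some fixed $E_i$ has probability at least $7/16$ under $\K_0$. The point $\mathbf e_i$ is sampled with probability at most $1/16$. Thus $E_i$ has probability at least $3/8$ given that $\mathbf e_i$ is unsampled.

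Under this conditioning, the training data has the same law for $\K_0$ and $\K_i$. So $E_i$ has probability at least $\frac38(1-s^2)^n\ge\frac38e^{-2s^2n}$ under $\K_i$. On $E_i$,
\[
\comp(\theta,\K_i)\ge1+\frac{s^2}2\left(\frac1s-1\right)>1+\eps.
\]
Therefore $2s^2n\ge\ln(3/(8\delta))\ge\ell/2$.
\end{proof}

\section{Robustness Bounds}

Following~\cite{PSK,AGP}, a policy is {\em $\gamma$-robust} if $g(\theta(x),y)\le\gamma$ for all $x$ and $y$. The savings in data do not change the order of this worst-case guarantee.

\begin{theorem}\label{thm:robust}
For any training data, Algorithms~\ref{alg:general} and~\ref{alg:margin} are $O(1/\eps)$-robust. Both can be made $(1+2/\eps)$-robust by changing only the absolute constants in Theorems~\ref{thm:upper} and~\ref{thm:margin}.
\end{theorem}

\begin{proof}
The wait times lie in $[2\eta,T]$ and $[\tau,2]$ respectively, so \eqref{eq:range} gives the first claim. For the second, run the algorithm with accuracy $\eps/3$ and add $\eps/2$ to each wait time. By \eqref{eq:delay}, the accuracy factor is at most $(1+\eps/3)(1+\eps/2)\le1+\eps$. For small $\eps$ the new wait times lie in $[\eps/2,2/\eps]$, and \eqref{eq:range} applies again.
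\end{proof}

\section{Conclusion and Future Work}

We determined the sample complexity of learning to rent under the Lipschitz assumption, and its dimension-free sample complexity for linear separators. In both cases, the learner treats each sample according to how much a season of that length can affect the competitive ratio.

Some questions remain. The constants inside $N(\cdot)$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ, which leaves a factor $2^{O(d)}$ on the cube. Algorithm~\ref{alg:general} needs to know $L$. Theorem~\ref{thm:margin-lower} requires a large dimension, and we have not determined the optimal rate for linear separators when $d$ is small. It would also be interesting to find an analogue of Lemma~\ref{lem:mass} for problems with several purchase options.

\end{document}
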